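\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Dst}{\Delta_{\mathrm{st}}}
\newcommand{\Dla}{\Delta_{\mathrm{last}}}
\newcommand{\Dre}{\Delta_{\mathrm{rec}}}
\newcommand{\Dlp}{\Delta_{\mathrm{LP}}}

\begin{document}
\title{Deceptive Reinforcement Learning Without Stealthiness: Exact Thresholds and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deceptive Reinforcement Learning Without Stealthiness}
\institute{}
\maketitle

\begin{abstract}
This paper studies $Q$-learning whose cost signals are falsified by a bounded but otherwise arbitrary adversary. Huang and Zhu characterized the policies that can be induced by stealthy, that is, time-invariant, falsification. For adaptive falsification, the known necessary and sufficient budgets differ by a factor $(1+\beta)/(1-\beta)$, where $\beta$ is the discount factor. We determine the exact budget needed to impose a complete policy permanently, also on an $\varepsilon$-greedy learner. When sampling does not depend on the $Q$-factors, we determine the exact radius within which the optimal policy is still learned. For synchronous learning and general targets, we prove that giving up stealthiness reduces the required budget by a factor of at most $(1+o(1))\sqrt{2/(1-\beta)}$ as $\beta\to1$. A travelling-wave attack attains this factor, including its constant. A water reservoir example illustrates the results.
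\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent knows the cost of its decisions only through the signals it receives. In a cyber-physical system these signals pass through sensors and networks, where an adversary may alter them. The operator therefore needs to know how large an alteration can be tolerated before the agent learns a harmful policy.

Huang and Zhu \cite{HZ} answered this question for \emph{stealthy} attacks, which always report the same false cost at a given state-action pair. In that case $Q$-learning converges, and their Theorem~2 gives linear inequalities on the false cost that are necessary and sufficient for the limit to produce a given policy. An adversary need not be so consistent. If the falsification varies with time, the $Q$-factors may oscillate forever, and a description of fixed points no longer applies.

The best bounds we know for such attacks are due to Zhang, Ma, Singla and Zhu \cite{ZMSZ}. Let every falsification have size at most $\Delta$, and let $\delta$ be the largest gap in the true $Q$-factors that the adversary has to overturn. They show that the attack is
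\begin{equation}\label{eq:old}
\text{infeasible if }\ \Delta<\tfrac{1-\beta}{2}\,\delta,
\qquad\text{feasible if }\ \Delta>\tfrac{1+\beta}{2}\,\delta .
\end{equation}
They also show that the optimal policy is eventually learned if $\Delta$ is less than $(1-\beta)/2$ times the smallest action gap. For $\beta=0.99$, the two bounds in \eqref{eq:old} differ by a factor of $199$.

We remove the stealthiness assumption from the theory of \cite{HZ} and obtain sharp answers. Our contributions are the following.
\begin{enumerate}
\item The non-strict form of the inequalities of \cite{HZ} is necessary for \emph{any} attack that imposes a complete policy permanently. The exact threshold is thus the value of a linear program, which closes the gap \eqref{eq:old} for these targets (Theorem~\ref{thm:last}).
\item For synchronous learning, and for learning under a fixed behavior policy, we give the exact robust radius of the optimal policy against all attacks (Theorem~\ref{thm:radius}).
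\item Every limit point of synchronous $Q$-learning under an attack of size $\Delta$ is the limit under a stealthy attack of size at most $(1+o(1))\sqrt{2/(1-\beta)}\,\Delta$. This holds uniformly over all models, and it limits the advantage of adaptive attacks for every target (Theorem~\ref{thm:sqrt}).
\item This advantage is attained, even when the adversary must permanently impose one action at one state (Theorem~\ref{thm:tight}). Stealthy attacks are therefore optimal for imposing complete policies, but can be far from optimal for partial ones.
\end{enumerate}

\subsection{Related Works}

Time-invariant falsification is studied in \cite{HZ,HZ2}, by Ma et al.\ \cite{Ma} for batch RL, and by Rakhsha et al.\ \cite{Rak} together with attacks on the transitions. The program that finds the cheapest stealthy attack is from \cite{HZ}. Our contribution in Theorem~\ref{thm:last} is that it also bounds all other attacks. Zhang et al.\ \cite{ZMSZ} show that adaptive attacks can be much \emph{faster} than non-adaptive ones, whereas we ask whether they can be \emph{smaller}.

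Other works use different budgets. Rangi et al.\ \cite{Rangi} and Aguilar Escamilla et al.\ \cite{AE} consider attacks of sublinear total size on episodic no-regret learners, and \cite{AE} gives a necessary and sufficient condition for attackability of linear MDPs. Our adversary has a per-step bound and may act forever. Maity and Mitra \cite{MM} study $Q$-learning when a small fraction of the rewards is corrupted arbitrarily.

Several of our tools are borrowed. Section~\ref{sec:limit} is an instance of the ODE method \cite{BHS,Borkar}. Theorem~\ref{thm:radius} uses the classical formula for the peak-to-peak gain of a linear system \cite{DD}. Square-root bounds on fixed-point residuals, proved by random walks, are known for Krasnosel'skii--Mann iterations of nonexpansive maps \cite{BB,CSV}. Bravo, Cominetti and Pavez-Sign\'e \cite{BCP} extend them to inexact iterations, with a bound that diverges for persistent errors. Our proof of Theorem~\ref{thm:sqrt}(a) is a discounted version of their recursion that allows unequal rates. Sharpening such recursions by a better coupling is an idea of Bravo and Cominetti \cite{BC}, and reflection couplings are classical \cite{LR}. To obtain the constant $\sqrt2$ we use a delayed reflection, which is admissible because the Bellman operator is a minimum of monotone affine maps.

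\subsection{Organization of the Paper}

Section~\ref{sec:pre} specifies the learner and the adversary. Section~\ref{sec:ana} contains the theorems and their proofs. Section~\ref{sec:num} revisits the reservoir of \cite{HZ}, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Preliminaries}

Consider a Markov decision process (MDP) with $S$ states, finite action sets $\mathcal A(i)$, cost $c$ and discount factor $\beta\in(0,1)$. Let $\mathcal X$ be the set of state-action pairs $x=(i,a)$, and let $p(x,j)$ be the transition probabilities. The Bellman operator
\[
F_x(Q)=c(x)+\beta\sum_j p(x,j)\min_{a'}Q(j,a')
\]
is a $\beta$-contraction of $\R^{\mathcal X}$ in the maximum norm $\|\cdot\|$. Its fixed point is $Q^*$. We write $f(\tilde c)$ for the fixed point when $c$ is replaced by $\tilde c$. Every table is such a fixed point:
\begin{equation}\label{eq:inverse}
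Q=f(c+h)\quad\Longleftrightarrow\quad h=Q-F(Q).
\end{equation}

\subsubsection{Notations.}
Put $\lambda=\sqrt{1-\beta}$. Unit vectors are $\mathbf 1_i$ and $\mathbf 1_x$, and $P_x=(p(x,j))_j$. For a deterministic policy $w$, let $P_w$ be its transition matrix and let $\tilde c_w=(\tilde c(i,w(i)))_i$. A pair $(i,a)$ is \emph{off} $w$ if $a\ne w(i)$. The set $\V_w$ of tables whose unique greedy policy is $w$ is open and convex. On its closure $\overline\V_w$ we have
\begin{equation}\label{eq:affine}
F(Q)-Q=c-L_wQ,\qquad (L_wQ)(x):=Q(x)-\beta\sum_jp(x,j)Q(j,w(j)).
\end{equation}
For $x=(i,a)$ off $w$, define the linear form
\[
s_x(\tilde c)=\tilde c(x)-(\mathbf 1_i-\beta P_x)^T(I-\beta P_w)^{-1}\tilde c_w .
\]
The table $Q=L_w^{-1}\tilde c$ satisfies $Q(i,a)-Q(i,w(i))=s_x(\tilde c)$. By \eqref{eq:affine}, it coincides with $f(\tilde c)$ whenever one of the two lies in $\overline\V_w$. This gives Theorem~2 of \cite{HZ},
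\begin{equation}\label{eq:HZ}
f(\tilde c)\in\V_w\quad\Longleftrightarrow\quad s_x(\tilde c)>0\ \text{ for all $x$ off $w$},
\end{equation}
and the same equivalence with $\overline\V_w$ and non-strict inequalities.

\subsection{$Q$-Learning with Time-Varying Falsified Cost}

The agent updates its table by
\begin{equation}\label{eq:QL}
\begin{split}
Q_{n+1}(x)=Q_n(x)+\alpha_nI_n(x)\Big[&c(x)+h_n(x)\\
&+\beta\min_{a'}Q_n(\Psi_{n+1}(x),a')-Q_n(x)\Big].
\end{split}
\end{equation}
Here $I_n(x)\in\{0,1\}$ indicates whether $x$ is sampled. Given the past and $I_n$, the state $\Psi_{n+1}(x)$ has law $p(x,\cdot)$. The term $h_n$ is the falsification. The step sizes are deterministic, with $0<\alpha_n\le1$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Put $t_n=\sum_{k<n}\alpha_k$. We consider three sampling schemes.
\begin{description}
\item[(S)] Synchronous sampling, $I_n\equiv1$, as in \cite{HZ}.
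\item[(B)] One trajectory $X_n=(\Phi_n,Z_n)$ of states and actions, with $I_n=\mathbf 1_{X_n}$ and $\Phi_{n+1}=\Psi_{n+1}(X_n)$. Actions follow a fixed behavior policy that gives each action positive probability.
\item[(G)] One trajectory whose actions are $\varepsilon$-greedy for $Q_n$, with fixed $\varepsilon>0$, as in \cite{ZMSZ}.
\end{description}
Under (B) and (G) we assume that $\alpha_n$ is nonincreasing and that every state can be reached from every other.

\subsection{General Attack Models}

Fix weights $b_x\ge0$. An \emph{attack with budget $\Delta$} is a process with $|h_n(x)|\le\Delta b_x$. It may be randomized, and may depend on the model, the whole past and $\Psi_{n+1}$, but not on later randomness. The usual case is $b\equiv1$, and $b_x=0$ describes a signal that the adversary cannot reach. The attack is \emph{stealthy} if $h_n$ is a fixed vector $h$.

A \emph{target} $W$ assigns a nonempty set $W(i)\subseteq\mathcal A(i)$ to each state. Let $\V_W$ be the open set of tables whose greedy actions at each $i$ all lie in $W(i)$. A complete policy is a target whose sets are singletons.

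\begin{definition}
The stealthy threshold $\Dst(W)$ is the infimum of the budgets of vectors $h$ with $f(c+h)\in\V_W$. The lasting threshold $\Dla(W)$ is the infimum of the budgets of attacks under which, with positive probability, $Q_n\in\V_W$ for all large $n$. The recurrent threshold $\Dre(W)$ is defined likewise, with ``for infinitely many $n$''.
\end{definition}

All attacks constructed below succeed with probability one. Feasibility in \cite{ZMSZ} requires a finite expected number of steps outside $\V_W$. This implies lasting success, so our impossibility results also hold for that criterion. Our possibility results are almost-sure statements.

\section{Analysis of $Q$-Learning with Time-Varying Falsified Cost}\label{sec:ana}

\subsection{Limit Behavior of the Algorithm}\label{sec:limit}

A sample path \emph{has rates} $d\in(0,\infty)^{\mathcal X}$ if $\sum_n\alpha_n(I_n(x)-d_x)$ converges for each $x$. Under (S) the rates are $d\equiv1$.

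\begin{lemma}\label{lem:rates}
The following hold almost surely.
\begin{enumerate}
\item[(a)] Under (B), the path has rates given by the stationary law of $X_n$.
\item[(b)] Under (G) and any attack, if $Q_n\in\V_w$ for all large $n$, then the path has rates given by the stationary law under the $\varepsilon$-greedy version of $w$.
\item[(c)] Under all three schemes, a stealthy attack $h$ gives $Q_n\to f(c+h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be the behavior policy in (a), or the $\varepsilon$-greedy version of $w$ in (b). Its chain on $\mathcal X$ is irreducible, with kernel $\Pi$ and stationary law $d>0$. Fix $x$, solve $g-\Pi g=\mathbf 1_x-d_x$, and put $\bar g(j)=\sum_a\pi(a|j)g(j,a)$. Then
\begin{align*}
I_n(x)-d_x={}&[g(X_n)-\bar g(\Phi_n)]+[\bar g(\Phi_n)-\bar g(\Phi_{n+1})]\\
&+\Big[\bar g(\Phi_{n+1})-\sum_jp(X_n,j)\bar g(j)\Big].
\end{align*}
The third bracket is a bounded martingale difference. For large $n$, the first equals the bounded martingale difference $g(X_n)-\sum_a\pi_n(a|\Phi_n)g(\Phi_n,a)$, where $\pi_n$ is the policy actually used. Their $\alpha_n$-weighted sums converge because $\sum\alpha_n^2<\infty$. The weighted sum of the second bracket converges by summation by parts. This proves (a) and (b).

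For (c) we use the theorem of Tsitsiklis \cite{Tsi}: discounted $Q$-learning converges almost surely if the adapted step sizes of each pair have infinite sum and bounded sum of squares. Only $\sum\alpha_nI_n(x)=\infty$ needs checking. Each block of $S+1$ steps samples $x$ with conditional probability bounded below. Weight the indicator of this event by the last step size of the block. By monotonicity the weights have infinite sum, and the weighted sum of the conditionally centered indicators converges. \qed
\end{proof}

In particular, $\Dre\le\Dla\le\Dst$. When the iterates do not converge, their role is taken by bounded solutions on $\R$ of
\begin{equation}\label{eq:ode}
\dot q=D\,\big(F(q)-q+u(t)\big),\qquad D=\mathrm{diag}(d_x),\quad |u_x(t)|\le\Delta b_x,
\end{equation}
with $u$ measurable. We call these \emph{trajectories}. By variation of constants, a bounded continuous $q$ is a trajectory if and only if
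\begin{equation}\label{eq:int}
q_x(t)=\int_0^\infty d_xe^{-d_xr}\big[F_x(q(t-r))+u_x(t-r)\big]\,dr .
\end{equation}
The right side is a $\beta$-contraction on bounded continuous functions. Hence each input $u$ has exactly one trajectory $q^u$, and $q^u$ is periodic if $u$ is.

\begin{lemma}\label{lem:limit}
Almost surely on the event that the path has rates $d$, the following hold.
\begin{enumerate}
\item[(a)] Under any attack with budget $\Delta$, the sequence $Q_n$ is bounded. Each of its limit points is $q(0)$ for a trajectory $q$, all of whose values are limit points of $Q_n$.
\item[(b)] If $h_n=u(t_n)$ with $u$ continuous and periodic, then $Q_n-q^u(t_n)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $\|Q_n\|\le\max\{\|Q_0\|,(\|c\|+\Delta\|b\|)/(1-\beta)\}$. The terms
\[
I_n(x)\big[c(x)+\beta\min_{a'}Q_n(\Psi_{n+1}(x),a')-F_x(Q_n)\big]
\]
are therefore bounded martingale differences, and their $\alpha_n$-weighted sums converge almost surely. Fix a path on which they do and which has rates $d$.

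Let $\bar Q$ be the linear interpolation with $\bar Q(t_n)=Q_n$. It is bounded and Lipschitz. Let $\bar I$ and $\bar h$ equal $I_n$ and $h_n$ on $[t_n,t_{n+1})$. For fixed $r<s$, as $n\to\infty$,
\[
\bar Q_x(t_n+s)-\bar Q_x(t_n+r)=\int_{t_n+r}^{t_n+s}\bar I_x\,[F_x(\bar Q)-\bar Q_x+\bar h_x]\,dt+o(1).
\]
The rate condition gives $\bar I_x(t_n+\cdot)\to d_x$ weakly in $L^2$ on bounded intervals. Every subsequence has a further one along which $\bar Q(t_n+\cdot)$ converges locally uniformly to some $q$, and $(\bar I_x\bar h_x)(t_n+\cdot)$ converges weakly on bounded intervals to a limit that we write as $d_xu_x$. From $|\bar I_x\bar h_x|\le\Delta b_x\bar I_x$ we get $|u_x|\le\Delta b_x$. Passing to the limit gives \eqref{eq:ode}. Since $\alpha_n\to0$, each $q(t)$ is a limit point of $Q_n$. This proves (a).

For (b), choose the subsequence so that $t_n$ also converges modulo the period, say to $t_*$. The limiting input is then $u(t_*+\cdot)$. By uniqueness, $q=q^u(t_*+\cdot)$, so $Q_n-q^u(t_n)\to0$ along this subsequence. \qed
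\end{proof}

\subsection{Which Complete Policies Can Be Imposed Permanently}

For a policy $w$, consider the linear program
\[
\Dlp(w)=\min\{\Delta\ge0:\ \exists h,\ |h|\le\Delta b,\ \ s_x(c+h)\ge0\text{ for all $x$ off $w$}\},
\]
with value $\infty$ if it is infeasible.

\begin{theorem}\label{thm:last}
Under each of (S), (B) and (G), an attack with budget $\Delta<\Dlp(w)$ almost surely leaves $Q_n\notin\V_w$ for infinitely many $n$. If $\Dst(w)<\infty$, which is always so when $b>0$, then
\[
\Dla(w)=\Dst(w)=\Dlp(w).
\]
\end{theorem}

\begin{proof}
Suppose that, with positive probability, $Q_n\in\V_w$ for all large $n$. Lemmas~\ref{lem:rates} and~\ref{lem:limit} give a trajectory $q$ that stays in $\overline\V_w$. By \eqref{eq:affine}, $\dot q=D(c+u-L_wq)$. The averages $q_T,u_T$ of $q,u$ over $[0,T]$ thus satisfy
\[
c+u_T-L_wq_T=D^{-1}(q(T)-q(0))/T\longrightarrow0 .
\]
Let $(Q,h)$ be a limit point of $(q_T,u_T)$. By convexity, $Q\in\overline\V_w$ and $|h|\le\Delta b$. Since $L_wQ=c+h$, we get $s_x(c+h)\ge0$ for all $x$ off $w$. Hence $\Delta\ge\Dlp(w)$, and so $\Dlp\le\Dla\le\Dst$.

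If $\Dst(w)<\infty$, then \eqref{eq:HZ} gives a vector $h'$ of finite budget that satisfies the inequalities strictly. Let $h$ be optimal for the program. For $0<\eta<1$, the vector $(1-\eta)h+\eta h'$ also satisfies them strictly. Letting $\eta\to0$ gives $\Dst\le\Dlp$. \qed
\end{proof}

\begin{remark}
The threshold does not depend on the sampling scheme, the exploration rate or the step sizes. The proof needs $F$ to be affine on the target set. This fails when the target leaves a choice of actions at some state, and Theorem~\ref{thm:tight} shows that the conclusion can then fail too.
\end{remark}

\subsection{How Large Is the Robust Region}

A defender wants the agent to settle on the optimal policy, so recurrent excursions matter as well. Assume (S) or (B), and let the optimal policy $w^*$ be unique. For $x=(i,a)$ off $w^*$, put $\ell_x=\mathbf 1_{(i,a)}-\mathbf 1_{(i,w^*(i))}$ and $L=L_{w^*}$, and define
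\[
g_x=\ell_x^TQ^*>0,\qquad k_x(t)=\ell_x^Te^{-tDL}D,\qquad
\Gamma_x=\int_0^\infty\sum_{y\in\mathcal X}b_y\,|k_x(t)_y|\,dt .
\]
The integral is finite. Indeed, $-DL$ has nonnegative off-diagonal entries and negative row sums, so $e^{-tDL}$ decays exponentially.

\begin{theorem}\label{thm:radius}
Let $R=\min_xg_x/\Gamma_x$, where $x$ ranges over the pairs off $w^*$ and $g_x/0=\infty$.
\begin{enumerate}
\item[(a)] If $\Delta<R$, then under every attack with budget $\Delta$, almost surely $Q_n\in\V_{w^*}$ for all large $n$.
\item[(b)] If $\Delta>R$, there is a deterministic attack with budget $\Delta$ under which, almost surely, $Q_n\notin\overline\V_{w^*}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The only bounded solution on $\R$ of $\dot z=D(c+u-Lz)$ is
\[
z^u(t)=Q^*+\int_0^\infty e^{-rDL}D\,u(t-r)\,dr .
\]
By \eqref{eq:affine} and uniqueness for both equations, $q^u=z^u$ as soon as either function stays in $\overline\V_{w^*}$ at all times.

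If $\Delta<R$, then $\ell_x^Tz^u(t)\ge g_x-\Delta\Gamma_x>0$ for all $x$, $t$ and admissible $u$. Every trajectory thus lies in $\V_{w^*}$. By Lemma~\ref{lem:limit}(a), all limit points of the bounded sequence $Q_n$ lie in this open set, which proves (a).

If $\Delta>R$, choose $x$ with $\Delta\Gamma_x>g_x$. The input $u_y(-r)=-\Delta b_y\,\mathrm{sign}\,k_x(r)_y$ gives $\ell_x^Tz^u(0)=g_x-\Delta\Gamma_x<0$. Approximate it in $L^1[-T,0]$ by a continuous admissible input that vanishes at both ends, and extend this periodically. Since $k_x$ is bounded and integrable, the strict inequality persists when $T$ is large and the approximation is close. For this input, $q^u$ cannot stay in $\overline\V_{w^*}$, because it would then equal $z^u$. So the periodic function $q^u$ keeps a positive distance from $\overline\V_{w^*}$ on a periodic family of intervals. These intervals contain infinitely many $t_n$, and Lemma~\ref{lem:limit}(b) proves (b). \qed
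\end{proof}

\begin{remark}
Let $b\equiv1$. The matrix $e^{-tDL}D$ is nonnegative with integral $L^{-1}$, so $\Gamma_x\le2/(1-\beta)$. Inserting this bound recovers the radius $\frac{1-\beta}2\min_xg_x$ of \cite{ZMSZ}. The exact radius can be $1/(1-\beta)$ times larger: under (S), if transitions do not depend on the action, then $\Gamma_x=2$. For stealthy attacks, \eqref{eq:HZ} gives the same formula for the radius, but with the absolute value outside the time integral.
\end{remark}

\subsection{How Much Can Be Gained by Giving Up Stealthiness}

From now on $b\equiv1$. By \eqref{eq:inverse}, the residual $\|Q-F(Q)\|$ is exactly the stealthy budget needed to produce $Q$. The estimate $\limsup\|Q_n-Q^*\|\le\Delta/(1-\beta)$ of \cite{ZMSZ} bounds the limiting residual by $\frac{1+\beta}{1-\beta}\Delta$. The next theorem improves the exponent of $1-\beta$.

\begin{theorem}\label{thm:sqrt}
Under (S) or (B), every attack with budget $\Delta$ and every target $W$ satisfy
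\begin{equation}\label{eq:main}
\limsup_n\|Q_n-F(Q_n)\|\le\kappa\Delta\ \text{ a.s.},\qquad \Dst(W)\le\kappa\,\Dre(W),
\end{equation}
for the following values of $\kappa$.
\begin{enumerate}
\item[(a)] With $\theta=\min_xd_x/\max_xd_x$, one may take $\kappa=1+\frac{2\beta}{\lambda(\theta+\lambda)}$. Under (S), this equals $2/\sqrt{1-\beta}-1$.
\item[(b)] Under (S), one may take a number $\kappa=K(\beta)$, depending only on $\beta$, with
\[
K(\beta)\le(1+o(1))\sqrt{\frac2{1-\beta}}\qquad(\beta\to1).
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:limit}(a), the first inequality in \eqref{eq:main} follows if every trajectory satisfies $\|q(0)-F(q(0))\|\le\kappa\Delta$. The second follows from the first, since \eqref{eq:inverse} gives $\Dst(W)\le\|Q_n-F(Q_n)\|$ whenever $Q_n\in\V_W$. For a trajectory $q$, put
\[
\omega(\tau)=\sup_t\|q(t+\tau)-q(t)\|,\qquad \Omega=2\Delta/\lambda^2 .
\]
The function $\omega$ is even, continuous and bounded, and $\omega(0)=0$.

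\begin{proof}[of part (a)]
Rescale time so that $\max_xd_x=1$. Fix $x$, and write $d=d_x$ and $y=F_x(q)+u_x$. For $\tau\ge0$, equation \eqref{eq:int} gives
\[
q_x(t+\tau)-q_x(t)=\int_0^\tau\!\!\int_0^\infty d^2e^{-d(s+r)}\,[y(t+\tau-s)-y(t-r)]\,dr\,ds .
\]
Hence $\omega\le\max_xT_{d_x}\omega$ on $[0,\infty)$, where
\begin{equation}\label{eq:T}
(T_d\,\omega)(\tau)=\int_0^\tau\!\!\int_0^\infty d^2e^{-d(s+r)}\,[2\Delta+\beta\omega(\tau-s+r)]\,dr\,ds .
\end{equation}
Let $\omega_0(\tau)=\Omega(1-e^{-\lambda\tau})$. Using $2\Delta+\beta\Omega=\Omega$, we compute
\begin{align*}
(T_d\,\omega_0)(\tau)&=\Omega\int_0^\tau de^{-ds}\Big[1-\frac{\beta d}{d+\lambda}\,e^{-\lambda(\tau-s)}\Big]ds,\\
\omega_0(\tau)&=\Omega\int_0^\tau de^{-ds}\Big[1-\frac{d-\lambda}{d}\,e^{-\lambda(\tau-s)}\Big]ds .
\end{align*}
Since $d\le1$, we have $\beta d^2\ge d^2-\lambda^2$, and so $T_d\,\omega_0\le\omega_0$. The finite number $\rho=\sup_{\tau\ge0}(\omega-\omega_0)^+$ therefore satisfies $\rho\le\beta\rho$. Thus
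\begin{equation}\label{eq:omega}
\omega(\tau)\le\Omega\,(1-e^{-\lambda|\tau|}).
\end{equation}
Another application of \eqref{eq:int} gives
\begin{equation}\label{eq:res}
|q_x(0)-F_x(q(0))|\le\Delta+\beta\int_0^\infty de^{-dr}\omega(r)\,dr .
\end{equation}
By \eqref{eq:omega}, the right side is at most $\Delta+\beta\Omega\lambda/(d+\lambda)\le\kappa\Delta$. \qed
\end{proof}

When $d=1$, inequality \eqref{eq:T} compares two clocks that run backwards by independent exponential steps, so their difference has variance $2$ per step. For part (b) we raise this variance to almost $4$, while keeping the future of one clock independent of the joint past.

\begin{lemma}\label{lem:coupling}
For every $\sigma^2<4$, there are an integer $n$ and random variables $(E_k,E'_k)_{k=1}^n$ such that:
\begin{enumerate}
\item[(i)] each of $(E_k)$ and $(E'_k)$ is an i.i.d.\ sequence of exponential variables of mean one;
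\item[(ii)] $E_{k+1}$ is independent of $(E_l,E'_l)_{l\le k}$;
\item[(iii)] $\xi=\sum_k(E'_k-E_k)$ is bounded, $\E\xi=0$ and $\E\xi^2\ge\sigma^2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take i.i.d.\ exponentials and write $E_k=J_k+U_k$, where $U_k=E_k\bmod B$. By memorylessness, $J_k$ and $U_k$ are independent. The variance $v_B$ of $U_k$ tends to $1$ as $B\to\infty$. Let $n=rm$, and split the indices into $r$ consecutive blocks of length $m$. Let $Y_j$ be the sum of the $U_k$ over block $j$. Its distribution function $\Lambda$ is continuous and strictly increasing on $[0,mB]$.

Let the first block of $U'$ be a fresh independent copy of a block of $U$. For $j\ge1$, set $Y'_{j+1}=\Lambda^{-1}(1-\Lambda(Y_j))$, which has the law of $Y_j$. Using fresh randomness, draw block $j+1$ of $U'$ from the conditional law of a block given that its sum is $Y'_{j+1}$. Put $E'_k=J_k+U'_k$.

The blocks of $U'$ have the correct law, and are independent of each other and of $(J_k)$. This gives (i). Each $U'_l$ depends only on earlier blocks of $U$ and on fresh randomness, which gives (ii). Also $|\xi|\le nB$, and $\xi$ is the sum of the independent centered variables $Y'_1-Y_r$ and $Y'_{j+1}-Y_j$, $j<r$. By the central limit theorem, the quantile function of $(Y_j-\E Y_j)/\sqrt m$ converges pointwise to that of the symmetric law $\mathcal N(0,v_B)$. Fatou's lemma yields
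\[
\liminf_{m\to\infty}\E(Y'_{j+1}-Y_j)^2/m\ge4v_B .
\]
Taking $B$, $r$ and then $m$ large proves (iii). \qed
\end{proof}

\begin{lemma}\label{lem:compare}
Let $D=I$, and let $n$ and $\xi$ be as in Lemma~\ref{lem:coupling}. Every trajectory satisfies
\begin{equation}\label{eq:block}
\omega(\tau)\le(1-\beta^n)\Omega+\beta^n\max_\pm\E\,\omega(\tau\pm\xi).
\end{equation}
\end{lemma}

\begin{proof}
Fix times $t,t'$ and a pair $x_0$. Put $\tau_k=t-\sum_{l\le k}E_l$ and $\tau'_k=t'-\sum_{l\le k}E'_l$. Given $x_k$, draw $j_{k+1}$ from $p(x_k,\cdot)$ with independent randomness. Let $x_{k+1}=(j_{k+1},a)$, where $a$ is the first greedy action of the table $q(\tau'_{k+1})$ at $j_{k+1}$.

The pair $(x_k,\tau'_k)$ depends only on $E'_1,\dots,E'_k$ and the transition randomness. By (i) and \eqref{eq:int},
\[
\E\,q_{x_k}(\tau'_k)=\E\big[c(x_k)+u_{x_k}(\tau'_{k+1})+\beta q_{x_{k+1}}(\tau'_{k+1})\big].
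\]
By (ii), $E_{k+1}$ is independent of $(x_k,\tau_k,j_{k+1})$. So \eqref{eq:int} also applies at $\tau_k$. Bounding the minimum over actions by its value at $x_{k+1}$ gives
\[
\E\,q_{x_k}(\tau_k)\le\E\big[c(x_k)+u_{x_k}(\tau_{k+1})+\beta q_{x_{k+1}}(\tau_{k+1})\big].
\]
Thus $e_k=\E[q_{x_k}(\tau_k)-q_{x_k}(\tau'_k)]$ satisfies $e_k\le2\Delta+\beta e_{k+1}$ and $e_n\le\E\,\omega(t-t'+\xi)$. It follows that
\[
q_{x_0}(t)-q_{x_0}(t')\le(1-\beta^n)\Omega+\beta^n\,\E\,\omega(t-t'+\xi).
\]
Take $t-t'=\pm\tau$ and use that $\omega$ is even. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sqrt}(b)]
Let $K(\beta)$ be the supremum of $\|q(0)-F(q(0))\|/\Delta$ over all MDPs with discount factor $\beta$, all $\Delta>0$ and all trajectories with $D=I$. Fix $\eta>1/\sqrt2$, and choose $\sigma^2<4$ with $\eta^2\sigma^2>2$. Take $n$ and $\xi$ from Lemma~\ref{lem:coupling}, with $|\xi|\le C$. None of these depends on $\beta$ or on the MDP. Put $\mu=\eta\lambda$. For all small $\lambda$,
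\begin{equation}\label{eq:mgf}
\beta^n\,\E e^{\pm\mu\xi}=1+\lambda^2\big(\tfrac12\eta^2\E\xi^2-n\big)+O(\lambda^3)\ge1 .
\end{equation}

We first bound $\omega$ at large arguments. Let $\omega_1(\tau)=\Omega(1-e^{-\lambda C-\mu(\tau+C)})$. By \eqref{eq:omega}, $\omega\le\omega_1$ on $[-C,0]$. By \eqref{eq:mgf},
\[
(1-\beta^n)\Omega+\beta^n\,\E\,\omega_1(\tau\pm\xi)\le\omega_1(\tau).
\]
For $\tau>0$ we have $\tau\pm\xi\ge-C$. Hence \eqref{eq:block} shows that the finite number $\rho=\sup_{\tau\ge-C}(\omega-\omega_1)^+$ satisfies $\rho\le\beta^n\rho$. So $\rho=0$, and
\begin{equation}\label{eq:slope}
\omega(\tau)\le\frac{2\Delta}{\lambda}\big(\eta\tau+(1+\eta)C\big)\qquad(\tau>0).
\end{equation}

Next we remove the additive constant. Let $H_0$ be exponential with mean one. With fresh independent exponentials $E,E'$ of mean one at each step, let $H_{k+1}=H_k-E+E'$ if $E<H_k$, and $H_{k+1}=0$ otherwise. Since $\int_0^\tau e^{-s}(\tau-s+1)\,ds=\tau$, this chain is a martingale, and $\E H_k=1$. While positive, it follows a nondegenerate symmetric random walk, which almost surely becomes negative at some time. Thus $\Pr(H_k>0)\to0$.

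The inequality $\omega\le T_1\omega$ gives $\E\,\omega(H_k)\le2\Delta+\E\,\omega(H_{k+1})$. Together with \eqref{eq:res}, this yields
\[
\|q(0)-F(q(0))\|\le(2k+1)\Delta+\E\,\omega(H_k).
\]
Using \eqref{eq:slope} and $\omega(0)=0$, we obtain
\[
\lambda K(\beta)\le(2k+1)\lambda+2\eta+2(1+\eta)C\,\Pr(H_k>0).
\]
Let $\lambda\to0$, then $k\to\infty$, and then $\eta\downarrow1/\sqrt2$. This gives $\limsup\lambda K(\beta)\le\sqrt2$. \qed
\end{proof}

The following theorem shows that neither the exponent nor the constant can be improved.

\begin{theorem}\label{thm:tight}
Assume (S). For every $\beta$ close to $1$, there are an MDP and a target $W$ that restricts only one state, such that
\[
\Dst(W)\ge(1-o(1))\sqrt{\frac2{1-\beta}}\;\Dla(W)>0 .
\]
There are also an MDP and a complete policy for which the same holds with $\Dre$ in place of $\Dla$. Consequently, the suprema of $\Dst/\Dla$ and of $\Dst/\Dre$, over all MDPs and targets with $\Dst>0$, are both asymptotic to $\sqrt{2/(1-\beta)}$.
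\end{theorem}

\begin{proof}
Let $G=\lceil\lambda^{-1/2}\rceil$, $M=\lceil\lambda^{-1/4}\rceil$, $N=\lceil\lambda^{-1}\log(1/\lambda)\rceil$ and $T=\lambda N$. As $\lambda\to0$, the quantities $T$ and $G/M$ tend to infinity, while $\lambda G$, $\lambda^2N$ and $T/M$ tend to zero.

\emph{The MDP.} The states are a ring $\mathbb Z/2N\mathbb Z$ and three further states $o,y_1,y_2$. Ring state $k$ has one action, which leads to $k+1$. Define probability vectors on the ring by
\[
\nu_k^+=\tfrac12(\mathbf 1_k+\mathbf 1_{k+N+G}),\qquad
\nu_k^-=\tfrac12(\mathbf 1_{k+G}+\mathbf 1_{k+N}),\qquad
\nu=\frac1M\sum_{m=1}^M\nu^-_{k_m},
\]
where $k_m=\lfloor2Nm/M\rfloor$. State $y_2$ has one action, with transition law $\nu$. State $y_1$ has $M$ actions, with laws $\nu+(\nu^+_{k_m}-\nu^-_{k_m})/M$. At $o$, action $a_1$ leads to $y_1$ and action $a_2$ leads to $y_2$. All costs are zero except $c(o,a_1)=g>0$, which is chosen below. The target is $W(o)=\{a_1\}$, with no restriction elsewhere.

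\emph{Stealthy attacks.} Let $\|h\|\le\Delta$, $Q=f(c+h)$ and $V(i)=\min_aQ(i,a)$. On the ring, $|V|\le\Delta/\lambda^2$ and
\[
V(k)-V(k+1)=h(k)-\lambda^2V(k+1).
\]
Neighboring values thus differ by at most $2\Delta$, and $|V(k)-V(k+N)|\le2N\Delta$. Sum the identity over the $G$ states starting at $k$, and subtract its sum over the $G$ states starting at $k+N$. This gives $|(\nu_k^+-\nu_k^-)^TV|\le G(1+\lambda^2N)\Delta$. Therefore
\[
Q(o,a_1)-Q(o,a_2)\ge g-\Big(4+\frac GM(1+\lambda^2N)\Big)\Delta,
\]
and
\begin{equation}\label{eq:stlow}
\Dst(W)\ge(1-o(1))\,gM/G .
\end{equation}

\emph{A travelling wave.} Define
\[
\varphi(z)=1-\frac{\cosh(\sqrt2\,(z-T/2))}{\cosh(T/\sqrt2)}\quad(0\le z\le T),\qquad\varphi(z+T)=-\varphi(z).
\]
Then $\varphi$ is $C^1$, $|\varphi'|\le\sqrt2$ and $\varphi'(0)=\sqrt2\tanh(T/\sqrt2)$. Almost everywhere, $|\varphi''|\le2$ and $|\varphi-\varphi''/2|=1$. On the ring, put
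\[
v_k(t)=\lambda^{-2}\varphi(\lambda(k+t)),\qquad u_k=\dot v_k+v_k-\beta v_{k+1},
\]
and let $u=0$ elsewhere. This input is continuous and periodic, and $q^u$ equals $v$ on the ring. With $z=\lambda(k+t)$, Taylor's formula gives
\[
u_k(t)=\int_0^12(1-s)\big[\varphi(z+\lambda)-\tfrac12\varphi''(z+\lambda s)\big]\,ds .
\]
Hence $\|u(t)\|\le1+\sqrt2\,\lambda$.

Since $v_{k+N}=-v_k$, we have $(\nu_k^+-\nu_k^-)^Tv=v_k-v_{k+G}$. Let $E$ be exponential with mean one. By \eqref{eq:int}, with $z_m=\lambda(k_m+t)$,
\[
q^u_{(y_1,m)}(t)-q^u_{y_2}(t)=-\frac{\beta}{M\lambda^2}\,\E\int_0^{\lambda G}\varphi'(z_m-\lambda E+s)\,ds .
\]
For every $t$, some $z_m$ lies within $2T/M+\lambda$ of $2T\mathbb Z$. The function $\varphi'$ is $2$-Lipschitz and $2T$-periodic. So the minimum over $m$ of the last expression is at most $-\beta\gamma G/(M\lambda)$, where
\[
\gamma=\varphi'(0)-2\,(2T/M+2\lambda+\lambda G)\longrightarrow\sqrt2 .
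\]
Applying \eqref{eq:int} at $o$, we find that for every $t$,
\begin{equation}\label{eq:win}
q^u_{(o,a_1)}(t)-q^u_{(o,a_2)}(t)\le g-\beta^2\gamma G/(M\lambda).
\end{equation}
Choose $g=\beta^3\gamma G/(M\lambda)$, so that the right side is a negative constant. By Lemma~\ref{lem:limit}(b), the attack $h_n=u(t_n)$ almost surely keeps $Q_n$ in $\V_W$ for all large $n$. Thus $\Dla(W)\le1+\sqrt2\,\lambda$, while \eqref{eq:stlow} gives $\Dst(W)\ge(\sqrt2-o(1))/\lambda$.

\emph{A complete policy.} Repeat the construction with $M=1$, and delete the term $2T/M$ from $\gamma$. Only $o$ now has a choice, so $W$ is a complete policy. The bound \eqref{eq:stlow} is unchanged. At the times $t$ with $z_1\in2T\mathbb Z$, the left side of \eqref{eq:win} equals
\[
g-\frac{\beta^2}{\lambda^2}\,\E\int_0^{\lambda G}\varphi'(s-\lambda E-\lambda E')\,ds,
\]
where $E'$ is an independent copy of $E$. So \eqref{eq:win} holds at these times, and $q^u$ enters $\V_W$ in every period. Lemma~\ref{lem:limit}(b) gives $\Dre(W)\le1+\sqrt2\,\lambda$.

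Positivity of the thresholds and the matching upper bounds follow from Theorem~\ref{thm:sqrt}. \qed
\end{proof}

\begin{remark}
The wave has zero time average at every pair, and the adversary never observes the agent's table. The bias at $o$ comes from the agent's own minimization at $y_1$, which follows the moving front. A common action set, as in \cite{HZ}, is obtained by padding each state with sufficiently expensive copies of one of its actions.
\end{remark}

\section{Numerical Example}\label{sec:num}

The reservoir of \cite{HZ} has three water levels and a valve that is shut ($a_1$) or open ($a_2$). Its data are $\beta=0.8$ and
\[
P_{a_1}=\begin{bmatrix}1&0&0\\0.6&0.4&0\\0.1&0.5&0.4\end{bmatrix},\quad
P_{a_2}=\begin{bmatrix}0.3&0.7&0\\0.1&0.2&0.7\\0&0&1\end{bmatrix},\quad
c=\begin{bmatrix}30&-5\\6&-10\\0&0\end{bmatrix}.
\]
The optimal policy is $w^*=(a_2,a_2,a_1)$, and its action gaps are approximately $35.32$, $11.71$ and $3.825$.

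Consider the target $w^\dagger=(a_1,a_2,a_1)$, which shuts the valve at the highest level. The bounds \eqref{eq:old} place its threshold between $3.53$ and $31.79$. The lower value is also the robust radius found in \cite{HZ}. For this target,
\[
s_{(1,a_2)}(\tilde c)=\tilde c(1,a_2)-3\tilde c(1,a_1)+\tfrac{34}{31}\tilde c(2,a_2)+\tfrac{28}{31}\tilde c(3,a_1).
\]
This form equals $-3285/31$ at $c$, and the absolute values of its coefficients sum to $6$. Hence $\Dlp\ge1095/62$. Lowering $c(1,a_1)$ by $1095/62$ and raising all other costs by the same amount makes this form zero and the other two positive. By Theorem~\ref{thm:last}, the lasting threshold is exactly $1095/62\approx17.66$ under all three sampling schemes.

Next we compute the robust radius under (S). For $x=(3,a_2)$, the nonzero entries of $e^tk_x(t)$ are
\begin{align*}
(3,a_2)&:\ 1,&(2,a_2)&:\ -\tfrac43-\tfrac15e^{0.16t}+\tfrac{23}{15}e^{-0.24t},\\
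(1,a_2)&:\ \tfrac12(1-e^{0.16t}),&(3,a_1)&:\ -\tfrac16+\tfrac7{10}e^{0.16t}-\tfrac{23}{15}e^{-0.24t}.
\end{align*}
Only the entry at $(3,a_1)$ changes sign, at $t\approx2.40$, and integration gives $\Gamma_x\approx2.066$. The rows of $P_{w^*}$ differ by at most $0.7$ in total variation. Expanding the exponential therefore bounds the other two gains by $2+2\beta/(1-0.7\beta)<5.7$, so those pairs do not attain the minimum in Theorem~\ref{thm:radius}. Thus $R\approx1.85$.

The certificate of \cite{ZMSZ} gives $0.38$, and the radius against stealthy attacks is $3.825/2\approx1.91$. With a budget of $1.88$, no stealthy attack changes the learned policy. A periodic attack with that budget makes the agent prefer, infinitely often, to open the valve at the lowest water level.

\section{Conclusion and Future Work}\label{sec:con}

We have extended the characterization of \cite{HZ} from stealthy to arbitrary bounded falsification. Variation in time does not lower the budget for imposing a complete policy permanently. It can shrink the robust region of the optimal policy, whose radius is given by Theorem~\ref{thm:radius}. For partial targets and for recurrent deception, its largest possible advantage under synchronous sampling is asymptotic to $\sqrt{2/(1-\beta)}$.

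Theorems~\ref{thm:radius} and~\ref{thm:sqrt} assume that sampling does not depend on the $Q$-factors. Under $\varepsilon$-greedy exploration, the adversary can also change the sampling rates by switching the greedy policy, and we do not know whether the square-root law survives. The exact value of $K(\beta)$ for fixed $\beta$ also remains open.

\end{document}
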